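\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Flux}{\mathrm{Flux}}

\title{What a Chain of Refinements Can Forget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Garg, Kim, and Reingold proposed improving a calibrated predictor through
\emph{refinements}, updates designed to retain what the predictor already
knows. We ask what is retained after many such updates. Refinement is not
transitive, and we determine its transitive closure. On an atomless
population, a chain of refinements leads from $z$ to $z'$ exactly when $z'$
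gives at least as much utility at every decision threshold, and no individual
crosses or leaves a threshold at which the utilities are equal. In particular,
an arbitrarily small information gain $\eps$ can pay for replacing a predictor
by any other with the same score distribution. We show that the replacement
takes $\Theta(1/\eps^2)$ updates and that it requires
$\log_2(1/\eps)\pm O(1)$ distinct scores at a time, and we determine the
tradeoff between these resources up to a constant factor in the exponent. We
also bound the fraction of decisions that $k$ refinements can reverse in terms
of the utility gained, with an asymptotically optimal constant.
\end{abstract}

\section{Introduction}

A risk score that stays in use is revised many times, and each revision may be
checked only against the version it replaces. Garg, Kim, and Reingold
\cite{GKR} supply a natural check. A calibrated predictor $z'$ \emph{refines}
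a calibrated predictor $z$ if $\E[z'\mid z]=z$. They interpret this condition
as saying that $z'$ has kept the information in $z$, prove that refining on
each group improves optimal fair selection rules, and give an operation,
\texttt{merge}, that produces refinements.

Suppose that every revision passes the check. What does the last predictor
still have in common with the first? We answer this question exactly, and then
determine how quickly the rest can be lost.

\paragraph{Our contributions.}
Let $G(\tau)$ be the utility that a lender with break-even score $\tau$ gains
by switching from the first predictor to the last.
\begin{itemize}
\item In Section~\ref{sec:reach}, we characterize the pairs of predictors
joined by a chain of refinements. The gain $G$ must be nonnegative, and no
individual may cross or leave a zero of $G$. There is no other obstruction,
whatever the true risks are, and the chain can always be built from merges.

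\item In Section~\ref{sec:speed}, we bound how many decisions a chain can
reverse. If $\tau$ is the midpoint of a gap of length $\alpha$ between the final
scores, then $k$ refinements reverse at most a
$(1+o(1))\sqrt{2\pi k}\cdot G(\tau)/\alpha$ fraction of the decisions at
$\tau$. The constant $\sqrt{2\pi}$ is optimal. At other points of the gap, the
optimal constant is given by the Gaussian isoperimetric function.

\item In Section~\ref{sec:width}, we find the cost of replacing a predictor by
another with the same score distribution, when better predictions are supplied
for an $\eps$-fraction of the population. Put $L=\log_2(1/\eps)$. The shortest
chain has length $\Theta(1/\eps^2)$. If each predictor may use only $s$ distinct
scores, the task becomes possible at $s=L\pm O(1)$, and from there on the
shortest chain has length
\[
\exp\Theta\left(L+\frac{L^2}{\log(2s/L)}\right).
\]
\end{itemize}

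\subsection{Why chains?}

\paragraph{Two refinements need not make a refinement.}
Consider six equally likely individuals with deterministic outcomes.
\[
\begin{array}{c|cccccc}
\text{outcome}&1&0&0&1&1&0\\ \hline
z_0&1/3&1/3&1/3&2/3&2/3&2/3\\
z_1&1/2&1/2&0&1&1/2&1/2\\
z_2&1&1/3&0&1&1/3&1/3
\end{array}
\]
Each predictor is obtained by splitting the level sets of the previous one, so
each step is a refinement. Yet $z_2$ averages $4/9$ on the set where $z_0=1/3$.
Individuals with different histories meet at the score $1/2$, and the next
update is free to ignore where they came from.

\paragraph{The effect accumulates.}
Let $A$ and $B$ be halves of a population, each with deterministic outcomes and
base rate $1/2$. Let $z$ give calibrated scores $0.1$ and $0.9$ on $A$ and the
score $1/2$ on $B$. Let $w$ do the same with the halves exchanged. Our results
give a chain of merges that starts at $z$, ends at a predictor that agrees with
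$w$ on all but an $\eps$-fraction of individuals, and raises the information
content by at most $\eps$. Almost everything known about $A$ is gone.

It was already observed in \cite{GKR} that a refinement can lose information
about a subpopulation on which it is not checked. A single refinement pays for
this with a visible increase in overall information, since a gain of $\eps$
moves the scores by only $\eps/4$ in mean square. Along a chain, the increase
can be arbitrarily small.

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes notation. Sections~\ref{sec:reach},
\ref{sec:speed}, and~\ref{sec:width} each state and prove one of the three
results. Section~\ref{sec:discussion} discusses safeguards and limitations.

\subsection{Related Works}

Refinement originates with DeGroot and Fienberg \cite{DF} and is a case of
Blackwell's comparison of experiments \cite{Bla}. As a relation between score
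\emph{distributions}, it is the convex order and is transitive. The definition
of \cite{GKR} constrains the joint behavior of two predictors on the same
individuals, which is why our question arises. Tang and Zhang \cite{TZ} study
a stronger relation, in which the new signal must simulate the old one. They
point out that numerical scores can collapse distinct signals; our results
measure the cumulative effect of such collapses.

Read backwards, a chain of refinements is a sequence of conditional
expectations. The fact that such sequences can approximate rearrangements of a
random variable goes back at least to Cherny and Grigoriev \cite{CG}. The
closest work is that of Fritz and Rivera \cite{FR}. Responding to a question of
Perrone about the transitive closure of the relation ``is a conditional
expectation of,'' they show that its \emph{topological} closure is the convex
order. Their construction is a countercurrent exchanger, also analyzed by
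Czartowski, de Oliveira Junior, and Korzekwa \cite{COK}. It swaps the contents
of $n$ full and $n$ empty tanks with relative error asymptotic to
$(\pi n)^{-1/2}$. In \cite{FR} this is shown to be optimal among pairwise
equilibrations of those tanks, by an argument credited largely to the
StackExchange user Nitrodon.

We go beyond these results in three ways. First, we characterize exact
reachability while keeping every predictor calibrated to a prescribed outcome.
The exact answer to Perrone's question for simple random variables follows
(Corollary~\ref{cor:perrone}). Second, our lower bounds allow arbitrary
partitions at every step. Third, we show that $s$ distinct values at a time
permit an error of order $2^{-s}$, and no less.

Several ideas are borrowed. The countercurrent exchanger underlies
Lemma~\ref{lem:fast} and the example in Theorem~\ref{thm:speed}. Cutting at the
zeros of $G$ is the decomposition into irreducible components from martingale
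transport \cite{BJ}. The Gaussian profile in Theorem~\ref{thm:speed} also
governs the maximal variation of a bounded martingale \cite{MZ}. The recursion
in Lemma~\ref{lem:recursive} is in the spirit of Bennett's time--space tradeoff
for reversible computation \cite{Ben}.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Basic notation.}
The population $\X$ is an atomless probability space, and $p^*:\X\to[0,1]$ gives
each individual's probability of a positive outcome. The \emph{mass} of a set
is its probability, and its \emph{risk} is the average of $p^*$ over it. We
ignore null sets, and logarithms have base $2$. A finite population, as in
\cite{GKR}, becomes atomless once predictors may use a random seed. Only our
constructions use atomlessness; the impossibility results hold on every
population.

\paragraph{Refinements and merges.}
A \emph{predictor} is a measurable $z:\X\to[0,1]$ with finitely many values. It
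is \emph{calibrated} if $\E[p^*\mid z]=z$, and its \emph{information content} is
then $I(z)=1-4\E[z(1-z)]$.

\begin{definition}[Chains]
Let $z,z'$ be calibrated. We call $z'$ a \emph{refinement} of $z$ if
$\E[z'\mid z]=z$, and a \emph{merge} of $z$ if $\E[p^*\mid z,z']=z'$. A
\emph{chain} of refinements (or merges) is a sequence $z_0,\dots,z_k$ in which
each predictor is a refinement (or merge) of the previous one. Its \emph{length}
is $k$. Its \emph{width} is the largest number of values taken by a single
$z_t$.
\end{definition}

The merges of $z$ are exactly the outputs
$\texttt{merge}(z,q)=\E[p^*\mid z,q]$ of the algorithm of \cite{GKR}, and each
is a refinement. Cutting the level sets of $z$ into parts and scoring each part
by its risk gives a merge. Chains on disjoint subpopulations can be run side by
side, after padding the shorter ones with repetitions.

\paragraph{Types and samples.}
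By Lyapunov's convexity theorem, any set can be cut into finitely many pieces of
prescribed masses, all with the same risk. So, given a finite partition of $\X$
into \emph{types}, we may specify a set by how much of each type it contains,
and we may make random choices with finitely many outcomes, as if $p^*$ were
constant on each type. A \emph{$\lambda$-sample} is a set formed in this way
from a $\lambda$-fraction of every type.

\paragraph{Utility and gain.}
A lender who earns $p^*(x)-\tau$ from selecting $x$, and who sees a calibrated
score $z$, achieves utility $U_z(\tau)=\E[(z-\tau)_+]$. The \emph{gain} from $z$
to $z'$ is the piecewise linear function $G=U_{z'}-U_z$. Calibrated predictors
have equal means, so Taylor's formula gives
\begin{equation}\label{eq:taylor}
\E[\psi(z')]-\E[\psi(z)]=\int\psi''(\tau)\,G(\tau)\,d\tau
\end{equation}
for smooth $\psi$. In particular, $I(z')-I(z)=8\int G$. If $z'$ refines $z$,
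then $U_z(\tau)=\E[(z'-\tau)\one\{z>\tau\}]$, and therefore
\begin{equation}\label{eq:gain}
G(\tau)=\E\big[\,|z'-\tau|\cdot
\one\{\text{exactly one of $z,z'$ exceeds $\tau$}\}\big].
\end{equation}

A calibrated predictor $q$ \emph{strictly improves} $z$ if $U_q>U_z$ on
$[\min z,\max z]$. In that case put $a=\min q$ and $b=\max q$. The gain equals
$\E[(\tau-q)_+]$ for $\tau\le\min z$ and $\E[(q-\tau)_+]$ for $\tau\ge\max z$.
Hence $z$ takes values in $(a,b)$, and the gain is positive on $(a,b)$ and zero
elsewhere.

\section{What a chain of refinements can reach}
\label{sec:reach}

Equation \eqref{eq:gain} says that a refinement can move individuals across a
threshold only by creating utility there. We show that nothing else limits a
chain.

\begin{definition}[Barrier]
A threshold $\tau$ is a \emph{barrier} for $(z,z')$ if $z(x)\ge\tau$ implies
$z'(x)\ge\tau$, and $z(x)\le\tau$ implies $z'(x)\le\tau$.
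\end{definition}

\begin{theorem}\label{thm:reach}
Let $z,z'$ be calibrated predictors with gain $G$. The following are
equivalent.
\begin{enumerate}
\item A chain of merges leads from $z$ to $z'$.
\item A chain of refinements leads from $z$ to $z'$.
\item $G\ge0$, and every zero of $G$ is a barrier for $(z,z')$.
\end{enumerate}
\end{theorem}

Thus, if $z'$ strictly improves $z$, it is reachable regardless of which
individuals receive which scores. The construction sets aside a small
\emph{reserve} of individuals whose risks are revealed slowly. As the scores of
the reserve spread out, everyone else travels along with them, in small batches.

\subsection{Moving individuals with relays}

A \emph{flow} of length $k$ is a sequence $f_1,\dots,f_k$ of finitely supported
nonnegative measures on pairs of scores, such that the second marginal of $f_t$
is the first marginal of $f_{t+1}$. The quantity $f_t(v,v')$ is the mass that
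moves from $v$ to $v'$ in step $t$. Every flow decomposes into finitely many
weighted paths. Its \emph{width} is the largest support size of a marginal. A
flow is \emph{spreading} if $\sum_{v'}(v'-v)f_t(v,v')=0$ for all $t$ and $v$. A
flow $f$ is a \emph{subflow} of $\pi$ if $f_t\le\pi_t$ for all $t$.

Fix $0\le a<b\le 1$ and a finite set $\Sigma\subset(a,b)$. Let $2\kappa$ be the
distance from $\Sigma$ to $\{a,b\}$.

\begin{definition}[Relay]
An \emph{$N$-relay} is a spreading flow $\pi$ in $[a,b]$, with its steps grouped
into $N$ consecutive rounds, such that in every round and for all
$\sigma,\sigma'\in\Sigma$ there is a \emph{route}: a subflow of mass $1$ that
starts the round at $\sigma$, ends it at $\sigma'$, and stays in
$[a+\kappa,b-\kappa]$. For $\sigma=\sigma'$, the route must rest at $\sigma$.
\end{definition}

A relay makes no reference to risks. The next lemma restores calibration, by
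letting each traveler take the place of a signed combination of reserve members
with the same mass and risk.

\begin{lemma}\label{lem:relay}
Let $\X=Y\sqcup F_a\sqcup F_b$, where $F_a,F_b$ have risks $a,b$ and masses at
least $\delta$. Let $\rho,\rho':Y\to\Sigma$ be calibrated on $Y$ and equal in
distribution. Suppose there is an $N$-relay of mass at most $m$, length $k$, and
width $s$, where $N\ge m/(\kappa\delta)$. Then a chain of merges of length $k+2$
and width at most $s+2$ leads from the calibrated predictor that equals $\rho$
on $Y$ and is constant on $F_a\cup F_b$, to the predictor that equals
$\rho',a,b$ on $Y,F_a,F_b$, respectively.
\end{lemma}

\begin{proof}
The types are $F_a$, $F_b$, and the cells $c\subseteq Y$ on which $(\rho,\rho')$
is constant. We give each type a flow of the same mass and assign its members to
the paths of that flow at random. Step $t$ is then a merge provided that
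\begin{equation}\label{eq:balance}
\sum_{\text{types}}(\text{risk of the type}-v')\cdot
(\text{its flow from $v$ to $v'$ in step $t$})=0\qquad\text{for all }v,v'.
\end{equation}

Start with the following flows. Each cell $c$ rests at $\rho(c)$. The types
$F_a$ and $F_b$ follow, respectively,
\begin{equation}\label{eq:reserve}
\frac{\delta}{m}\,\pi_t(v,v')\,\frac{b-v'}{b-a}
\qquad\text{and}\qquad
\frac{\delta}{m}\,\pi_t(v,v')\,\frac{v'-a}{b-a}.
\end{equation}
These are flows because $\pi$ is spreading. Each has mass at most $\delta$, and
the unused parts of $F_a,F_b$ rest at $a,b$. Condition \eqref{eq:balance} holds.

Now let $c$ have mass $m_c$ and risk $p_c=(1-\beta_c)a+\beta_cb$. Note that
$|\beta_c|$ and $|1-\beta_c|$ are at most $1/(b-a)$. Change the flow of $c$ so
that, in each round, a new batch of mass $m_c/N$ follows the route from
$\rho(c)$ to $\rho'(c)$ and rests there afterwards. Let $e^c$ be the new flow of
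$c$ minus the old one. Subtract $\sum_c(1-\beta_c)e^c$ from the flow of $F_a$
and $\sum_c\beta_ce^c$ from the flow of $F_b$. This preserves the agreement of
consecutive marginals and the initial marginals. It also preserves
\eqref{eq:balance}, because
\[
(p_c-v')-(1-\beta_c)(a-v')-\beta_c(b-v')=0 .
\]

It remains to check nonnegativity. Since $\rho$ and $\rho'$ are calibrated and
equal in distribution, every $\sigma\in\Sigma$ satisfies
\[
\sum_{c:\,\rho(c)=\sigma}m_c\beta_c=\sum_{c:\,\rho'(c)=\sigma}m_c\beta_c ,
\]
and likewise with $1-\beta_c$. So completed batches contribute nothing to either
correction. The current batch contributes at most $\pi_t(v,v')/(N(b-a))$ in
absolute value, and only where $v'\in[a+\kappa,b-\kappa]$. There, both flows in
\eqref{eq:reserve} are at least $\delta\kappa\,\pi_t(v,v')/(m(b-a))$, which
suffices.

Finally, add a first step that splits $F_a\cup F_b$ according to the initial
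marginals, and a last step that sends $F_a$ to $a$ and $F_b$ to $b$. Both steps
split level sets and score each part by its risk, so both are merges.
\end{proof}

To use an arbitrarily small reserve, we need relays whose mass does not grow
with $N$.

\begin{lemma}\label{lem:fast}
For every $N\ge2$ there is an $N$-relay of mass $O(1)$ and length $O(N^2)$. The
constants depend only on $a,b,\Sigma$.
\end{lemma}

\begin{proof}
It suffices to supply the routes for one ordered pair $\sigma\ne\sigma'$. We then
add up the flows for all pairs, together with a unit mass resting at each point
of $\Sigma$. Within a round the pairs take turns, and each flow rests outside its
turn. By symmetry, assume $\sigma<\sigma'$.

Let $h=(\sigma'-\sigma)/N$. Place mass $2/N$ at $\sigma+jh$ for $0<j<N$, and mass
$2+1/\kappa$ at each of $\sigma,\sigma'$. In each step, every interior point
sends $1/N$ to each neighbor. The point $\sigma$ sends $1/N$ to $\sigma+h$,
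sends $h/(N(\sigma-a))$ to $a$, and keeps the remainder. The point $\sigma'$ acts
symmetrically. This flow is spreading and the interior masses never change. Over
$2N^2$ steps, each of $\sigma,\sigma'$ loses mass at most $1/\kappa$.

A turn lasts $2N$ steps. The route releases mass $1/N$ from $\sigma$ in each of
the first $N$ steps, and released mass moves right until it reaches $\sigma'$.
\end{proof}

\subsection{Finding a reserve}

Lemma~\ref{lem:relay} needs the whole reserve to start at a single score. We can
arrange this for any strict improvement.

\begin{lemma}\label{lem:reserve}
Suppose that $q$ strictly improves $z$, and let $a=\min q$ and $b=\max q$. There
are a partition $\X=Y\sqcup F_a\sqcup F_b$ and predictors
$\rho,\rho':Y\to(a,b)$, calibrated on $Y$ and equal in distribution, with the
following properties.
\begin{enumerate}
\item The sets $F_a\subseteq\{q=a\}$ and $F_b\subseteq\{q=b\}$ have positive mass
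and risks $a$ and $b$.
\item A chain of merges leads from $z$ to a predictor that equals $\rho$ on $Y$
and is constant on $F_a\cup F_b$.
\item On $Y$, the predictor $q$ is a merge of $\rho'$.
\end{enumerate}
The construction depends only on the scores, masses, and risks of the cells of
$(z,q)$.
\end{lemma}

\begin{proof}
Use the cells of $(z,q)$ as types, and let $\bar p=\E[p^*\mid z,q]$. For a
collection $T$ of types, let $H(T)$ be the open interval between their smallest
and largest risks, or their common risk if these coincide. Every point of $H(T)$
is the risk of arbitrarily small sets that contain a positive amount of each type
in $T$ and nothing else.

Let $T_v$ be the types within $\{z=v\}$, so that $v\in H(T_v)\cap(a,b)$. For
$\tau\in(a,b)$ we have $U_z(\tau)<U_q(\tau)\le U_{\bar p}(\tau)$. Jensen's
inequality is therefore strict on some level set of $z$, which means that some
$T_v$ has risks strictly on both sides of $\tau$. So the open intervals among the
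$H(T_v)$ cover $(a,b)$. By connectedness, we can list the values
$v_1,\dots,v_r$ of $z$, those with open intervals first, so that
\[
H(T_{v_j})\cap H(T_{v_1}\cup\dots\cup T_{v_{j-1}})\cap(a,b)\ne\emptyset
\qquad(1<j\le r).
\]

Maintain a partition, initially into the level sets of $z$, and score each part
by its risk. Let $P_1=\{z=v_1\}$. Given a part $P_{j-1}$ containing all types of
the first $j-1$ levels, split off small sets of the same risk in $(a,b)$ from
$P_{j-1}$ and from $\{z=v_j\}$, each containing every type of its source. Let
their union be the part $P_j$. At the end, $P_r$ contains every type, so we can
split off from it a part $F_a\cup F_b$, where $F_a$ and $F_b$ are small samples
of $\{q=a\}$ and $\{q=b\}$. Every step is a merge. If the sets are small enough,
all the remainders have risks in $(a,b)$.

Carry out this process on a $\lambda$-sample only, and leave $z$ unchanged
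elsewhere. Let $\rho$ be the resulting predictor on
$Y=\X\setminus(F_a\cup F_b)$. This gives the first two properties.

Let $\tilde z$ equal $\rho$ on $Y$ and $q$ elsewhere. The function
$U_{\tilde z}-U_z$ is $\lambda$-Lipschitz and vanishes outside $(a,b)$. The
function $U_q-U_z$ is piecewise linear and positive on $(a,b)$, so there it is at
least a constant multiple of the distance to $\{a,b\}$. Hence
$U_{\tilde z}\le U_q$ for small $\lambda$. Cancelling the common contribution of
$F_a\cup F_b$ gives $U_\rho\le U_q$ on $Y$, where the means also agree.

By Strassen's theorem \cite{Str}, two distributions with equal means and
utilities ordered in this way have a coupling $(Z,Z')$ with $\E[Z'\mid Z]=Z$. For
$x\in Y$, draw $\rho'(x)$ from the law of $Z$ given $Z'=q(x)$. Then, on $Y$, we
have $\E[p^*\mid\rho',q]=q$ and $\E[p^*\mid\rho']=\rho'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reach}]
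Clearly (1) implies (2). Assume (2). By \eqref{eq:gain}, each step has
nonnegative gain, so $G\ge0$, and $G(\tau)=0$ forces zero gain at $\tau$ in every
step. In that case \eqref{eq:gain} shows that $z_t>\tau$ implies
$z_{t+1}\ge\tau$, and that $z_t\le\tau$ implies $z_{t+1}\le\tau$. On
$\{z_t=\tau\}$ the new score is at most $\tau$ and averages $\tau$, so it equals
$\tau$. Thus $\tau$ is a barrier for every step, and hence for $(z,z')$.

Assume (3). If $G(z(x))=0$, then $z'(x)=z(x)$, and we leave $x$ alone. For each
of the finitely many components $J=(a,b)$ of $\{G>0\}$, let $\X_J=\{z\in J\}$.
Since $a$ and $b$ are barriers, $z'\in[a,b]$ on $\X_J$.

We claim that $z'$ is calibrated on $\X_J$. For $v\in J$, the whole set
$\{z'=v\}$ lies in $\X_J$. At the endpoint $a$, the barriers give
$\{z>a\}=\{z'>a\}\sqcup(\X_J\cap\{z'=a\})$. Calibration of $z$ and $z'$ then
yields
\[
0=U_z(a)-U_{z'}(a)=\E\big[(p^*-a)\one_{\X_J\cap\{z'=a\}}\big].
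\]
The endpoint $b$ is symmetric, which proves the claim.

It follows that $z$ and $z'$ have equal means on $\X_J$, so $\X_J$ contributes
nothing to $G$ outside $J$. As this holds for every component, $\X_J$ contributes
all of $G$ inside $J$. Hence $z'$ strictly improves $z$ on $\X_J$. Apply
Lemma~\ref{lem:reserve} there. Lemmas~\ref{lem:relay} and~\ref{lem:fast}, with
$N$ large, carry $\rho$ to $\rho'$, and one more merge reaches $z'$. Running
these chains side by side proves (1).
\end{proof}

The theorem also applies when no outcome is given.

\begin{corollary}\label{cor:perrone}
Let $f,g$ be real random variables with finitely many values on an atomless
space. Then $f$ can be obtained from $g$ by finitely many conditional
expectations if and only if $\E f=\E g$ and $(f,g)$ satisfies condition (3) of
Theorem~\ref{thm:reach}.
\end{corollary}

\begin{proof}
The proof of necessity used only $\E[z_{t+1}\mid z_t]=z_t$. For sufficiency, each
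zero $\tau$ of $G$ is a barrier, so $\E[(g-f)\one\{f>\tau\}]=G(\tau)=0$, and
$g=f$ on $\{f=\tau\}$. The means therefore agree on every $\X_J$, and as above we
may assume that $U_g>U_f$ on $[\min f,\max f]$.

Replace $g$ by its mean on a small independent event. This is a conditional
expectation, and it preserves the strict inequality. The bipartite graph of
intersecting level sets of $f$ and $g$ is now connected. The linear equations
$\E[p\mid f]=f$ and $\E[p\mid g]=g$ can thus be solved along a spanning tree, the
only consistency condition being $\E f=\E g$. Rescale all three variables by a
common increasing affine map so that $p$ takes values in $[0,1]$, and apply
Theorem~\ref{thm:reach} with $p^*=p$.
\end{proof}

\section{How many decisions a chain can reverse}
\label{sec:speed}

For a chain $z_0,\dots,z_k$, let $G$ be the gain from $z_0$ to $z_k$, and let
\[
V(\tau)=\Pr[\text{exactly one of $z_0,z_k$ exceeds $\tau$}]
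\]
be the fraction of decisions reversed at $\tau$. Reversals are cheap when final
scores lie close to $\tau$, so we consider a threshold inside a gap of the final
predictor. Nothing is assumed about the values of the earlier predictors.

Let $\Phi$ be the standard normal distribution function, and let
$\gamma(\theta)=\Phi'(\Phi^{-1}(\theta))$ be the Gaussian isoperimetric function.
It is symmetric about $1/2$ and satisfies $\gamma''=-1/\gamma$ and
$\gamma(1/2)=1/\sqrt{2\pi}$.

\begin{theorem}\label{thm:speed}
Fix $\theta\in(0,1)$. Let $z_0,\dots,z_k$ be a chain of refinements such that
$z_k$ has no value in $(a,a+\alpha)$, and let $\tau=a+\theta\alpha$. Then, as
$k\to\infty$,
\[
V(\tau)\le(1+o(1))\,\frac{\sqrt k\;G(\tau)}{\alpha\,\gamma(\theta)},
\]
where the $o(1)$ term depends only on $\theta$ and $k$. Conversely, for every
interval $[a,a+\alpha]\subseteq[0,1]$ with $0<\alpha<1$, there are populations
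and chains of $k$ merges with $z_k\in\{a,a+\alpha\}$,
\[
V(\tau)\ge1-\alpha-o(1),\qquad\text{and}\qquad
G(\tau)=(1+o(1))\,\frac{\alpha\,\gamma(\theta)}{\sqrt k}.
\]
\end{theorem}

The two statements match up to the factor $1-\alpha$. Letting $\alpha$ tend to
zero shows that $\gamma(\theta)$ cannot be replaced by a larger constant for any
$\theta$.

The idea of the bound is that an individual whose decision is reversed must cross
nearly the entire gap. We may therefore count crossings wherever they are most
expensive, and we may change that location over time. We count them at the point
where a multiple of $\gamma$ touches the remaining gain from below.

\begin{proof}[Proof of the upper bound]
We use only the relation $\E[z_{t+1}\mid z_t]=z_t$. So we may rescale the gap to
$(0,1)$, which moves $\tau$ to $\theta$ and divides $G$ by $\alpha$. Fix
$0<\eta<\min(\theta,1-\theta)/2$. Implied constants depend only on $\theta$ and
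$\eta$.

Let $h_t=U_{z_k}-U_{z_t}$. These functions are nonnegative and decrease with $t$
from $G$ to $0$. They are concave on $[0,1]$, because $U_{z_k}$ is affine there.
Put $B=G(\theta)$. By concavity, $h_t=O(B)$ on $[0,1]$. Applying
\eqref{eq:taylor} to a bump function supported in $(0,1)$ gives
\begin{equation}\label{eq:thin}
\Pr[\eta\le z_t\le1-\eta]=O(B)\qquad\text{for all }t.
\end{equation}
Let $\xi=\one\{z_k>\theta\}-\one\{z_0>\theta\}$ and
$A_t=\E[\xi\one\{z_t>\theta\}]$, so that $V(\theta)=A_k-A_0$.

\emph{Smoothing.}
Let $\omega$ be an even probability density supported in $[-\eta,\eta]$ such that
$\sqrt\omega$ is smooth. For $u\in[2\eta,1-2\eta]$, define
\[
H_t(u)=\int\omega(y-u)h_t(y)\,dy,\qquad
\phi_u(v)=\int_{-\infty}^v\omega(y-u)\,dy .
\]
By \eqref{eq:taylor}, $-H_t''(u)=\E[\omega(z_t-u)]$. By \eqref{eq:thin},
$\E[\xi\phi_u(z_t)]=A_t+O(B)$ for every such $u$.

\emph{One step.}
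For real $v,v'$, let $\ell(y)=|v'-y|$ if $y$ lies between $v$ and $v'$, and let
$\ell(y)=0$ otherwise. We claim that
\begin{equation}\label{eq:onestep}
|\phi_u(v')-\phi_u(v)|\le
\Big(2\,\omega(v-u)\int\omega(y-u)\ell(y)\,dy\Big)^{1/2}
+O\Big(\int_0^1\ell\Big).
\end{equation}
If the segment between $v$ and $v'$ misses $[\eta,1-\eta]$, the left side is
zero. Otherwise $\int_0^1\ell\ge\min(\Delta,\eta)^2/2$, where $\Delta=|v'-v|$.
This settles the case $\Delta\ge\eta$, as the left side is at most $1$. For
$\Delta<\eta$, the left side is at most $\omega(v-u)\Delta+O(\Delta^2)$. The
square root is at least $\omega(v-u)\Delta-O(\Delta^2)$, because $\sqrt\omega$ is
Lipschitz and $\int\ell=\Delta^2/2$. This proves \eqref{eq:onestep}.

\emph{One block of steps.}
Fix $t<t'$. For $(v,v')=(z_r,z_{r+1})$, equation \eqref{eq:gain} gives
$\E[\ell(y)]=h_r(y)-h_{r+1}(y)$ for almost every $y$. Take expectations in
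\eqref{eq:onestep}, sum over $t\le r<t'$, and apply Cauchy--Schwarz. For every
$u\in[2\eta,1-2\eta]$, we get
\begin{equation}\label{eq:block}
A_{t'}-A_t\le
\Big(2\big(H_t(u)-H_{t'}(u)\big)\sum_{t\le r<t'}\big(-H_r''(u)\big)\Big)^{1/2}
+O(B).
\end{equation}

To choose $u$, let $\tilde\gamma=\gamma-\gamma(2\eta)$ and
\[
c_t=\min_{2\eta<u<1-2\eta}H_t(u)/\tilde\gamma(u).
\]
The minimum is attained: by concavity, either $h_t$ vanishes on $[0,1]$, or it is
positive on $(0,1)$ and the ratio tends to infinity at both ends. The numbers
$c_t$ are nonincreasing and $c_k=0$. By Jensen's inequality,
$c_0\le B/\tilde\gamma(\theta)$.

Let $u$ attain $c_t$. Then $H_t(u)-H_{t'}(u)\le(c_t-c_{t'})\gamma(u)$. Also,
$H_t-c_t\tilde\gamma$ has an interior minimum at $u$, so
$-H_t''(u)\le c_t/\gamma(u)$. Put $D=\int_0^1(h_t-h_{t'})$. Since
$H_r''(u)=\int\omega''(y-u)h_r(y)\,dy$, we have $H_r''(u)=H_t''(u)+O(D)$ for
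$t\le r<t'$. Substituting in \eqref{eq:block} gives
\begin{align*}
A_{t'}-A_t
&\le\sqrt{2(t'-t)(c_t-c_{t'})(c_t+O(D))}+O(B)\\
&\le\sqrt{(t'-t)(c_t^2-c_{t'}^2)}
+O\big(\sqrt{t'-t}\,(c_t-c_{t'}+D)\big)+O(B).
\end{align*}

\emph{Summing the blocks.}
Divide the chain into $O(k^{1/3})$ blocks of length $O(k^{2/3})$. By
Cauchy--Schwarz, the first terms sum to at most $\sqrt k\,c_0$. The quantities
$c_t-c_{t'}+D$ sum to $O(B)$. Therefore
\[
V(\theta)\le G(\theta)\left(\frac{\sqrt k}{\gamma(\theta)-\gamma(2\eta)}
+O(k^{1/3})\right).
\]
Let $k\to\infty$ and then $\eta\to0$.
\end{proof}

\begin{proof}[Proof of the converse]
We may assume that $k$ is even, repeating a predictor otherwise. Place mass $1/k$
at each odd site of the cycle $\mathbb Z/2k\mathbb Z$. Each individual will take
$k$ steps on the cycle.

At each site, an $\alpha$-fraction are \emph{walkers}, who follow simple random
walks. A walker has risk $1$ if it starts in the arc $(0,k)$, and risk $0$
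otherwise. The others are \emph{commuters}, with risk $a/(1-\alpha)$. Half of
them always step clockwise and half always step counterclockwise. These
proportions hold at every occupied site at all times.

Let $z_{k-j}(x)$ be the risk of the set of individuals who share a site with $x$
after $j$ steps. Then $z_k\in\{a,a+\alpha\}$. Those who leave a site in a given
direction are half of its commuters and a random half of its walkers, so they
have the same risk as the whole site. Hence $z_{k-j}$ is a merge of $z_{k-j-1}$.

After $k$ steps, site $i$ has score $a+\alpha W_i$, where $W_i$ is the
probability that a $k$-step walk from $i$ ends in $(0,k)$. Every commuter is now
opposite its starting site. For all but $O(\sqrt k)$ sites, $W_i>\theta$ holds
exactly when $i\in(0,k)$. So $V(\tau)\ge1-\alpha-o(1)$. Since the $W_i$ average
$1/2$,
\[
G(\tau)=\frac\alpha k\sum_{i\text{ odd}}\min\{(1-\theta)W_i,\ \theta(1-W_i)\}.
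\]
Apply the central limit theorem near the two ends of the arc, using Hoeffding's
inequality to dominate the tails. There are two ends and the sites have spacing
$2$, so the sum is asymptotic to
\[
\sqrt k\int_{-\infty}^{\infty}
\min\{(1-\theta)\Phi(y),\ \theta(1-\Phi(y))\}\,dy=\sqrt k\,\gamma(\theta).
\qedhere
\]
\end{proof}

\section{Trading updates for score levels}
\label{sec:width}

Fix calibrated predictors $z\ne w$ with the same score distribution, and a
predictor $q$ that strictly improves $z$. For example, if outcomes are
deterministic and $0<z<1$, we may take $q=p^*$. With the cells of $(z,w,q)$ as
types, let $w_\eps$ equal $q$ on an $\eps$-sample and $w$ elsewhere. The gain
from $z$ to $w_\eps$ is $\eps(U_q-U_z)$, so $I(w_\eps)-I(z)\le\eps$.

Let $K(\eps,s)$ be the least length of a chain from $z$ to $w_\eps$ of width at
most $s$, or $\infty$ if there is none.

\begin{theorem}\label{thm:tradeoff}
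Let $L=\log(1/\eps)$. There is a constant $C$ such that the following hold for
all sufficiently small $\eps$, both for chains of refinements and for chains of
merges.
\begin{enumerate}
\item $K(\eps,\infty)=\Theta(1/\eps^2)$.
\item If $s\le L-C$, then $K(\eps,s)=\infty$.
\item If $s\ge L+C$, then
$\displaystyle\log K(\eps,s)=\Theta\Big(L+\frac{L^2}{\log(2s/L)}\Big)$.
\end{enumerate}
The constants depend on $z,w,q,p^*$, but not on $\eps$ or $s$.
\end{theorem}

Thus the least gain that pays for the replacement at width $s$ is of order
$2^{-s}$. At the smallest widths the number of updates is
$(1/\eps)^{\Theta(\log(1/\eps))}$, and polynomial length requires polynomial
width. We first construct narrow relays, and then prove the matching limits.

\subsection{Narrow relays}

The relay of Lemma~\ref{lem:fast} keeps all its intermediate scores occupied. We
save width by creating intermediate scores only while they are needed. The ones
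that are rebuilt most often carry the least mass.

\begin{lemma}\label{lem:recursive}
Let $n\ge2$ and $i\ge0$ be integers, and let $e_i=3-2^{-i}$. Suppose that
$|v'-v-n^i|\le1/2$ and $M,M'\ge16\mu>0$. There is a spreading flow on the real
line that starts with masses $M,M'$ at $v,v'$, ends with masses $M,M'$ at
\[
v-e_i\mu/M\qquad\text{and}\qquad v'+e_i\mu/M',
\]
and has a subflow of mass $\mu$ from $v$ to the right final point. Its width is
at most $2+i(n-1)$ and its length is $n^{O(i^2)}$.
\end{lemma}

\begin{proof}
Any measure supported between the two final points can be spread onto them in one
step. If it has the same mass and mean as the initial measure, the resulting
masses are $M$ and $M'$. For $i=0$, this step is the whole flow. The final points
are at most $7/4$ apart, so $v$ sends at least $2\mu/(7/4)\ge\mu$ to the right
one.

For $i\ge1$, put $Q=2^{i+3}n^{i+1}$ and $\mu'=\mu/Q$. In the first step, each of
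the two atoms sends mass $8\mu'$ to each of the $n-1$ equally spaced points
between them, and its remainder moves outward to preserve its mean. The left
remainder has mass $M_1\ge M(1-n/(2Q))$. Its mass times its displacement is
\[
4\mu'(n-1)(v'-v)\le2^{-i-1}\mu .
\]

Now make $Q$ sweeps. A sweep applies the lemma, with parameters $i-1$ and $\mu'$,
to the $n$ pairs of consecutive atoms from left to right. Each interior atom has
mass $16\mu'$. It is moved right by $e_{i-1}/16$ in one call and moved back in the
next. The total displacement of the left atom never exceeds
\[
\frac{(2^{-i-1}+e_{i-1})\mu}{M_1}
\le\frac{e_i-2^{-i-1}}{1-n/(2Q)}\cdot\frac\mu M
\le\frac{e_i\mu}{M}\le\frac3{16},
\]
and symmetrically for the right atom. When a call begins, its pair has been
widened by at most one outer displacement and narrowed by at most one interior
displacement. Its length is therefore within $3/16$ of $(v'-v)/n$, which is within
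$1/4$ of $n^{i-1}$. So every call is valid. Finish by spreading everything onto
the two final points.

Each sweep passes mass $\mu'$ from the left atom to the right atom. We must also
check that the rest of the desired subflow can wait at these atoms. In a call
involving the left atom, the other atom has mass $16\mu'$. So, after removing the
subflow supplied by that call, paths of total mass at least $M_1-16\mu'\ge\mu$
both start and end at the left atom. The same holds on the right. In the last
step, the right atom sends at least half its mass, which exceeds $\mu$, to the
right final point. This gives the required subflow of mass $Q\mu'=\mu$.

Each level of the recursion adds $n-1$ to the width. The lengths satisfy $k_0=1$
and $k_i=2+nQk_{i-1}$, so $k_i=n^{O(i^2)}$.
\end{proof}

\begin{lemma}\label{lem:narrow}
For large $N$ and integers $n\ge2$, $i\ge1$ with $n^i\ge N$, there is an
$N$-relay of mass $O(1)$, width $i(n-1)+O(1)$, and length $n^{O(i^2)}$. The
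constants depend only on $a,b,\Sigma$.
\end{lemma}

\begin{proof}
As in Lemma~\ref{lem:fast}, the ordered pairs take turns, and we treat
$\sigma<\sigma'$. Start with mass $16+2/\kappa$ at each of these two points. In a
turn, apply Lemma~\ref{lem:recursive} with $\mu=1$ and $M=M'=16$, taking
$h=(\sigma'-\sigma)/n^i\le1/N$ as the unit of length. The final points lie within
$3h/16\le\kappa$ of $\sigma$ and $\sigma'$. A spreading flow stays between its
extreme final points, so this one stays in $[a+\kappa,b-\kappa]$.

In one more step, spread the two atoms onto $\{a,\sigma\}$ and $\{\sigma',b\}$.
Mass at least $8$ moves to $\sigma'$, which completes the route. Each of
$\sigma,\sigma'$ loses mass at most $3h/(2\kappa)$ per turn, so the initial stock
lasts for $N$ turns. Outside its turns, the flow is supported on
$\Sigma\cup\{a,b\}$. This gives the bound on the width.
\end{proof}

\subsection{Limits on narrow chains}

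Fix a chain of refinements and a function $\xi:\X\to[-1,1]$. Write
$A_t(\tau)=\E[\xi\one\{z_t>\tau\}]$. For an open interval $J$ and times $t<t'$,
define
\[
\Flux_J(t,t')=\min_{\tau,\tau'\in J}\big(A_{t'}(\tau')-A_t(\tau)\big),
\qquad
\Gamma_J(t,t')=\int_J(U_{z_{t'}}-U_{z_t}).
\]
Let $R(s,k)$ be the least $R$ such that
$\Flux_J(t,t')\le R\,\Gamma_J(t,t')/|J|^2$ holds, for all chains and all $\xi$
and $J$, whenever $t'-t\le k$ and each of $z_{t+1},\dots,z_{t'}$ has at most $s$
values in $J$.

We use three facts. First, we can change the place where we count crossings, at
the price of the mass in between. If $t_0<\dots<t_p$ and
$J_1,\dots,J_p\subseteq J'\subseteq J$ are intervals, then
\begin{equation}\label{eq:concat}
\Flux_J(t_0,t_p)\le\sum_{i=1}^p\Flux_{J_i}(t_{i-1},t_i)
+\sum_{i=1}^{p-1}\Pr[z_{t_i}\in J'].
\end{equation}
This follows by telescoping, since $|A_t(\tau)-A_t(\tau')|\le\Pr[z_t\in J']$ for
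$\tau,\tau'\in J'$.

Second, an interval that is ever empty holds little mass. If some $z_r$ with
$t\le r\le t'$ has no value in an open interval $E$, then \eqref{eq:taylor},
applied to a bump function, gives an absolute constant $C_0$ such that
\begin{equation}\label{eq:empty}
\Pr[z_{r'}\text{ lies in the closed middle third of }E]
\le C_0\,\Gamma_E(t,t')/|E|^2\qquad(t\le r'\le t').
\end{equation}

Third, $R(0,\infty)\le4$. Indeed, when $s=0$, summing \eqref{eq:gain} over the
steps gives
$\Flux_J(t,t')\cdot\mathrm{dist}(\tau,\partial J)\le(U_{z_{t'}}-U_{z_t})(\tau)$
for $\tau\in J$, and we integrate over $J$.

\begin{lemma}\label{lem:exp}
$R(s,\infty)=O(2^s)$.
\end{lemma}

\begin{proof}
Let $s\ge1$ and $m=10s^2$, and rescale $J$ to $(0,1)$. Put $J'=(1/m,1-1/m)$ and
$E_j=((j-1)/m,(j+2)/m)$ for $1\le j\le m-2$. The closed middle thirds of the
$E_j$ cover $J'$, and each point lies in at most three of the $E_j$.

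Call $j$ \emph{good} at time $r\in(t,t']$ if $z_r$ has at most $s-1$ values in
$J'\setminus E_j$. If $j$ is not good, then $z_r$ has no value in $E_j$. At each
time some $j$ is good, since otherwise $J'$ would contain no value at all.
Choose $t=t_0<\dots<t_p=t'$ greedily, making each phase $(t_{i-1},t_i]$ as long
as possible subject to a single index being good throughout it.

Consider a phase with good index $j$. The interior of $J'\setminus E_j$ consists
of at most two intervals, with lengths $l_1+l_2\ge1-5/m$. One of them, $J_i$,
satisfies
\[
\frac{\Gamma_{J_i}(t_{i-1},t_i)}{|J_i|^2}
\le\frac{\Gamma_J(t_{i-1},t_i)}{l_1^2+l_2^2}
\le\frac{2\,\Gamma_J(t_{i-1},t_i)}{(1-5/m)^2}.
\]
The flux through $J_i$ during the phase is at most $R(s-1,\infty)$ times this
quantity.

If $i<p$, maximality implies that every $E_j$ is empty at some time in
$[t_{i-1}+1,t_i+1]$. Summing \eqref{eq:empty} over $j$ gives
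\[
\Pr[z_{t_i}\in J']\le C_0m^2\,\Gamma_J(t_{i-1}+1,t_i+1).
\]
These time windows share no steps. Hence \eqref{eq:concat} yields
\[
R(s,\infty)\le2\Big(1-\frac1{2s^2}\Big)^{-2}R(s-1,\infty)+100\,C_0s^4 .
\]
Divide by $2^s$. The product $\prod_s(1-1/(2s^2))^{-2}$ and the sum
$\sum_ss^42^{-s}$ both converge, which proves the lemma.
\end{proof}

\begin{lemma}\label{lem:short}
There is an absolute constant $C_1$ such that, for all integers $M,T\ge1$ and
$s,d\ge0$,
\[
R(s,T^d)\le4^{s/M}\,(C_1M^2)^d\,\big(4(s+1)^2+T\big).
\]
\end{lemma}

\begin{proof}
We use induction on $d$, and for fixed $d$ on $s$. If $d=0$, there is a single
step, and the new predictor leaves empty a subinterval of length $|J|/(s+1)$.
Thus $R(s,1)\le4(s+1)^2$.

For $d\ge1$, cut the right half of $J$ into $M$ equal open intervals. Suppose
that each of them contains a value of each of $z_{t+1},\dots,z_{t'}$. Then the
left half contains at most $s-M$ values at these times. Counting crossings there
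gives the ratio $4R(s-M,T^d)$.

Otherwise, one of the $M$ intervals is empty at some time. Cut the time window
into at most $T$ blocks of length at most $T^{d-1}$. Apply \eqref{eq:concat}, with
$J'$ and every $J_i$ equal to the middle third of that interval. Together with
\eqref{eq:empty}, this gives the ratio $36M^2R(s,T^{d-1})+4C_0M^2T$. In both
cases the claimed bound follows with $C_1=36+4C_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
We prove the upper bounds for merges and the lower bounds for refinements.

\emph{Upper bounds.}
Apply Lemma~\ref{lem:reserve} to $(z,q)$ on the $\eps$-sample. The length, width,
and scores of that construction do not depend on $\eps$, and $F_a,F_b$ have mass
$\Theta(\eps)$. Extend $\rho$ by $z$ and $\rho'$ by $w$ outside the sample. They
remain calibrated and equal in distribution, with values in a fixed set
$\Sigma\subset(a,b)$. Lemma~\ref{lem:relay} applies with $N=\Theta(1/\eps)$, and
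one further merge reaches $w_\eps$.

Lemma~\ref{lem:fast} gives length $O(1/\eps^2)$. Lemma~\ref{lem:narrow} with
$n=2$ and $i=\lceil\log N\rceil$ gives width $L+O(1)$ and length $2^{O(L^2)}$,
which covers $L+C\le s\le8L$. For $s>8L$, take
$n=\min\{N,\lfloor s/(2L)\rfloor\}$ and $i=\lceil\log N/\log n\rceil\le L$. The
width is at most $s/2+O(1)\le s$. The logarithm of the length is
$O(L^2/\log n)=O(L+L^2/\log(2s/L))$.

\emph{Lower bounds.}
Since $z\ne w$, there is a fixed open interval $J$, containing no value of $z$,
$w$, or $q$, such that $z$ and $w$ lie on opposite sides of $J$ with positive
probability. For $\tau\in J$, every chain from $z$ to $w_\eps$ has
$V(\tau)=\Omega(1)$ and $G(\tau)\le\eps$. Apply Theorem~\ref{thm:speed} at the
midpoint of $J$, padding short chains to a large constant length. This gives
$k=\Omega(1/\eps^2)$ and completes (1).

Take $\xi=\one\{w_\eps>\tau\}-\one\{z>\tau\}$. Then $\Flux_J(0,k)=V(\tau)$ and
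$\Gamma_J(0,k)\le\eps$. So a chain of length $k$ and width at most $s$ forces
\[
R(s,k)=\Omega(2^L).
\]
Lemma~\ref{lem:exp} now gives (2).

For (3), the bound $\log k=\Omega(L)$ follows from (1), and it suffices when
$s>2^{L/20}$. For $L\le s\le2^{L/20}$, choose
\[
M=\lceil10s/L\rceil,\qquad
d=\Big\lfloor\frac{L}{5\log(C_1M^2)}\Big\rfloor\ge1,\qquad
T=\lceil k^{1/d}\rceil .
\]
Lemma~\ref{lem:short} gives $2^{2L/5}(4(s+1)^2+T)=\Omega(2^L)$, so
$T-1\ge2^{L/2}$ for large $L$. Hence
$\log k\ge dL/2=\Omega(L^2/\log(2s/L))$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

The guarantees of \cite{GKR} for optimal utility, disparity, and impact are
inequalities between numbers, so they persist along any chain of per-group
refinements. What can be lost is the information about who receives which score.
Checking refinement separately on two disjoint groups does not prevent this loss,
because Theorem~\ref{thm:reach} applies inside each group.

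\paragraph{Safeguards.}
Limiting the number of scores gives weak protection, since the guarantee
deteriorates like $2^s$. Fixing their \emph{locations} does much better. If all
versions use a common grid of spacing $\alpha$, then summing \eqref{eq:gain}
gives $V(\tau)\le2G(\tau)/\alpha$ midway between grid points, however long the
chain is. Alternatively, one can check each version against the first, or retain
the underlying signals as in \cite{TZ}.

\paragraph{Limitations.}
Our chains are designed to forget, and they rely on different sets of individuals
receiving exactly the same score. They show what a version-by-version check
certifies in the worst case, and make no claim about typical retraining. The
constants in Theorem~\ref{thm:tradeoff} depend on the predictors, and we have not
determined the leading constant of $K(\eps,\infty)$ for a given instance.

\paragraph{Conclusion.}
A long chain of refinements certifies that no lender is worse off, and that no
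one has crossed or left a threshold where nothing was gained. To conclude more
about individual scores, one has to know more about the chain, such as its
length, its width, or the scores it was allowed to use.

\end{document}
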